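\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\hG}{\widehat{\Gamma}}

\title{Propose, Then Audit: The Minimax Rate of\\ Fault-Tolerant Asynchronous Convex ML}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
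\maketitle

\begin{abstract}
We determine the minimax rate of smooth stochastic convex optimization with $m$ asynchronous workers, when at every time at most a fraction $\lambda<1/2$ of the updates so far is Byzantine. After $T\ge m\ge3$ updates the rate is
\[
\Theta\left(\frac{LD^2m^2}{N^2}+\sigma D\sqrt{\frac{1+\lambda m}{N}}\right),\qquad N=\max\{m,(1-2\lambda)T\},
\]
where $L$ is the smoothness, $D$ the diameter and $\sigma^2$ the gradient variance. The constants are universal, so the result has no logarithmic gap and stays sharp as $\lambda\to1/2$. The upper bound improves the main theorem of Dahan and Levy (2024): it is accelerated, allows arbitrary delays, requires smoothness only of the expected loss, and degrades more slowly near the breakdown point. In our method, small teams of workers run an unprotected accelerated algorithm. All workers then estimate a scalar optimality certificate for a few of the resulting trajectories. A variant that knows neither $L$ nor $\sigma$ is optimal for every fixed $\lambda<1/2$.
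\end{abstract}

\section{Introduction}
An asynchronous training system acts on each gradient when it arrives, so a slow machine does not hold up the others. The price is that gradients are stale, and that some workers are heard far more often than others. Both effects complicate the defense against \emph{Byzantine} workers, which may collude and report arbitrary vectors. Synchronous defenses compare gradients or momentums computed along a common trajectory \citep{alistarh,yin,history}, and an asynchronous server has no such aligned reports.

\citet{weight} obtained the first vanishing, dimension-free excess loss for this problem. They assume that at most a fraction $\lambda<1/2$ of the \emph{updates} is Byzantine, and combine weighted robust aggregation with the $\mu^2$-SGD method of \citet{levy}. Write $\delta:=1-2\lambda$. With the best aggregator analyzed there, whose coefficient is $c_\lambda=\Theta(\lambda/\delta^2)$, their Theorem 4.2 bounds the excess loss by
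\begin{equation}\label{eq:old}
O\left(\frac{G^*D}{T}+\frac{LD^2\mu_{\max}}{\delta T}+(\sigma+K\sigma_LD)\,D\sqrt{\frac{1+\lambda m/\delta^2}{T}}\right).
\end{equation}
Here $G^*$ is the gradient norm at the optimum, and $\mu_{\max}$ is the time average of the largest delay. The factor $K$ bounds the ratio between any two delays of one worker, and $\sigma_L\le L$ measures how fast the noise varies with the query point. Every sample loss must be $L$-smooth.

To our knowledge, Eq.~\eqref{eq:old} is still the best guarantee in this model. It is not accelerated. A single stalled worker makes $\mu_{\max}=\Theta(T)$, and the bound then stops decreasing. Irregular delays also enter the leading $T^{-1/2}$ term through $K$. We show that none of these costs is necessary, and identify the costs that are.

\textbf{Contributions.} Let $N:=\max\{m,\delta T\}$. The quantity $\delta T$ is the guaranteed surplus of honest over Byzantine updates.
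\begin{itemize}
\item \textbf{Acceleration under arbitrary delays.} We achieve excess loss
\begin{equation}\label{eq:new}
O\left(\frac{LD^2m^2}{N^2}+\sigma D\sqrt{\frac{1+\lambda m}{N}}\right)
\end{equation}
on every arrival sequence (Theorem~\ref{thm:main}). Up to a universal constant this is never worse than Eq.~\eqref{eq:old}, and it involves none of $\mu_{\max}$, $K$, $\sigma_L$, $G^*$.
\item \textbf{A matching lower bound.} For all $T\ge m\ge3$ and all $\lambda<1/2$, no randomized algorithm improves on Eq.~\eqref{eq:new} in the worst case over schedules and dimensions (Theorem~\ref{thm:lower}). The surplus $\delta T$ is therefore the effective horizon in both terms.
\item \textbf{Adaptivity.} Without knowing $L$ or $\sigma$, we obtain Eq.~\eqref{eq:new} up to powers of $\log(2/\delta)$, with no loss in $T$ or $m$ (Theorem~\ref{thm:free}).
\end{itemize}

\paragraph{Related Work.}
For synchronous convex problems, \citet{alistarh} and \citet{sync} prove non-accelerated rates. The former assume almost surely bounded noise, which permits $\lambda^2m$ in place of $\lambda m$ up to logarithms. The latter assume bounded variance, as we do. Accelerated synchronous methods are studied by \citet{shi}, for strongly convex and non-convex objectives, and by \citet{gaucher}, through inexact gradients. Among asynchronous defenses, \citet{basgd} aggregate over buffers. \citet{throttle} down-weight fast workers, which lets them handle non-convex problems with no limit on the number of Byzantine updates, at the cost of a non-vanishing error term.

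Without Byzantine workers, discarding stale gradients and mini-batching the rest gives accelerated rates \citep{rennala,attia}. In particular, the rate in Eq.~\eqref{eq:new} is known at $\lambda=0$ \citep{attia}, and the corresponding lower bound goes back to \citet{graph}.

Our construction uses several known tools. Accuracy certificates are due to \citet{certificates}; see \citet{validation} for their stochastic validation and \citet{burns} for recent accelerated versions. Our certificate is the right-hand side of the Anytime inequality of \citet{anytime}, and it is built from sums like those monitored by \citet{alistarh}. Our teams run a scale-free form of UniXGrad \citep{unixgrad} with the mini-batching just described. Generating several solutions and validating them afterwards appears in \citet{ghadimi}. Grouping workers so that many groups are uncorrupted is the idea behind median-of-means and bucketing \citep{ny,bucketing}, and weighting workers by their update counts comes from \citet{weight}. The lower bound adapts the chain functions of \citet{ws} and the contamination argument of \citet{cgr}, used for Byzantine learning by \citet{yin}.

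The new ingredients are a rule that forms teams on an unknown schedule, an audit whose accuracy is governed by the honest surplus, and a penalized ladder of candidates that avoids logarithmic losses. The lower bound adds a pair of workers whose conflicting reports the server cannot resolve.

\section{Setting}
We minimize a convex differentiable function $f(\bx):=\E_{\bz\sim\D}f(\bx;\bz)$ over a compact convex set $\K\subseteq\real^d$. Let $\bx^*$ be a minimizer. An output $\hat\bx\in\K$ is measured by
\[
\mathrm{ExcessLoss}:=\E[f(\hat\bx)-f(\bx^*)].
\]

\textbf{Asynchronous Training.} A server communicates with $m$ workers. A \emph{job} is a query point in $\K$, and at time $0$ each worker is issued one. At iteration $t\in[T]$, worker $i_t$ arrives with the reply to its pending job. The server processes the reply and then issues that worker a new job. An honest reply to the job $\bx$ is $\nabla f(\bx;\bz)$, where $\bz\sim\D$ is a fresh sample drawn after the job is issued. The \emph{schedule} $(i_t)_{t\in[T]}$ is arbitrary and is not known in advance. We take $T\ge m$, since at most $T$ workers ever arrive.

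\textbf{Asynchronous Byzantine Framework.} The workers in an unknown set $\B\subseteq[m]$ may reply with any vector in $\real^d$. Their replies may depend on $f$, the schedule, the algorithm, and all randomness generated so far. We write $t_\B$ for the number of Byzantine arrivals among the first $t$ iterations.

\paragraph{Assumptions.} For all $\bx,\by\in\K$:
\begin{align}
&\textbf{Bounded Diameter:}&&\|\bx-\by\|\le D;\label{eq:diam}\\
&\textbf{Bounded Variance:}&&\E\nabla f(\bx;\bz)=\nabla f(\bx),\quad\E\|\nabla f(\bx;\bz)-\nabla f(\bx)\|^2\le\sigma^2;\label{eq:var}\\
&\textbf{Smooth Expected Loss:}&&\|\nabla f(\bx)-\nabla f(\by)\|\le L\|\bx-\by\|;\label{eq:smooth}\\
&\textbf{Byzantine Iterations:}&&t_\B\le\lambda t\quad\text{for all }t\in[T].\label{eq:byz}
\end{align}
Here $D,\sigma,L>0$ and $0\le\lambda<1/2$. We also assume \textbf{Sample-Arrival Independence}: the schedule and $\B$ are independent of the samples and of the server's coins. We condition on them and treat them as fixed. This is the model of \citet{weight}, without their bounded-delay and per-sample smoothness assumptions.

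\textbf{Notation.} Norms are Euclidean, $\alpha_r:=r$, and $\alpha_{1:r}:=\sum_{k\le r}\alpha_k$. We fix a point $\bx_0\in\K$. Any job that an algorithm leaves unspecified is $\bx_0$, and ties are broken by a fixed measurable rule. Besides $\delta=1-2\lambda$ and $N=\max\{m,\delta T\}$, we use
\[
h:=\min\left\{m,\left\lfloor\frac1{2\lambda}\right\rfloor\right\},\qquad
\psi(x):=\frac{LD^2}{x^2}+\frac{\sigma D}{\sqrt{hx}}\quad(x>0),
\]
with $h=m$ when $\lambda=0$. The integer $h$ will be the size of a team. It satisfies
\begin{equation}\label{eq:h}
1\le h\le m,\qquad\lambda h\le\tfrac12,\qquad m/h\le1+4\lambda m.
\end{equation}
Hence $\psi(N/m)$ is bounded by Eq.~\eqref{eq:new}. We will often use $\psi(x/c)\le c^2\psi(x)$ for $c\ge1$.

\section{Robust Certification Rules}
Acceleration amplifies biased gradient errors, and a robust aggregator cannot remove all the bias introduced by an adversary. We therefore leave individual steps unprotected and test complete trajectories afterwards. This section defines the test and shows how to produce and test trajectories asynchronously. The proofs are in Appendix~\ref{app:cert}.

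\subsection{Certificate Framework}
\begin{definition}[Proposal and certificate]
A \emph{proposal} of length $n$ is any sequence $P=(\bw_1,\dots,\bw_n)\in\K^n$. Its \emph{query points} are $\bx_r:=\alpha_{1:r}^{-1}\sum_{k\le r}\alpha_k\bw_k$ for $r\in[n]$, and its \emph{output} is $\bx(P):=\bx_n$. For vectors $\bg_1,\dots,\bg_n$, let
\[
\Gamma(P;\bg):=\frac1{\alpha_{1:n}}\max_{\bu\in\K}\sum_{r=1}^n\alpha_r\langle\bg_r,\bw_r-\bu\rangle.
\]
The \emph{certificate} $\Gamma(P)$ is this value at $\bg_r=\nabla f(\bx_r)$.
\end{definition}

\begin{lemma}\label{lem:cert}
(i) Every proposal satisfies $0\le f(\bx(P))-f(\bx^*)\le\Gamma(P)$.

(ii) Suppose that $\xi_r:=\bg_r-\nabla f(\bx_r)$ is a martingale difference sequence, for a filtration in which $\bw_r$ is predictable, and that $\E\|\xi_r\|^2\le\varsigma^2$. Then $\E|\Gamma(P;\bg)-\Gamma(P)|^2\le8D^2\varsigma^2/n$.
\end{lemma}
Part (i) is the inequality of \citet{anytime}, and it holds even if the adversary chose $P$. Part (ii) shows that a worker can estimate $\Gamma(P)$ from $n$ non-adaptive queries, for which delay is irrelevant.

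\paragraph{UniXGrad.} For $\gamma\ge0$, let $\prox(\by,\bg,\gamma)$ minimize $\langle\bg,\bw\rangle+\frac\gamma2\|\bw-\by\|^2$ over $\bw\in\K$. Given a stochastic gradient oracle $\mathsf O$, set $\by_0=\bx_0$ and $S_0=0$. For $r=1,\dots,n$, put $\gamma_r=S_{r-1}/D$ and compute
\begin{equation}\label{eq:unix}
\begin{aligned}
\tilde\bx_r&=\frac{\alpha_r\by_{r-1}+\alpha_{1:r-1}\bx_{r-1}}{\alpha_{1:r}},&\tilde\bg_r&=\mathsf O(\tilde\bx_r),&\bw_r&=\prox(\by_{r-1},\alpha_r\tilde\bg_r,\gamma_r),\\
\bx_r&=\frac{\alpha_r\bw_r+\alpha_{1:r-1}\bx_{r-1}}{\alpha_{1:r}},&\bg_r&=\mathsf O(\bx_r),&\by_r&=\prox(\by_{r-1},\alpha_r\bg_r,\gamma_r).
\end{aligned}
\end{equation}
Then set $S_r=(S_{r-1}^2+\alpha_r^2\|\bg_r-\tilde\bg_r\|^2)^{1/2}$. This takes $2n$ oracle calls, uses neither $L$ nor $\sigma$, and yields a proposal whatever the oracle answers.

\begin{lemma}[After \citealp{unixgrad}]\label{lem:unix}
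Suppose that each oracle answer, given the earlier ones, is unbiased with variance at most $\varsigma^2$. Then the proposal of Eq.~\eqref{eq:unix} satisfies $\E\Gamma(P)\le24LD^2/n^2+8D\varsigma/\sqrt n$.
\end{lemma}

\subsection{Proposing in Teams}
Fix an integer horizon $H\le T$ with $\delta H\ge1024m$. Let $R=R(H)\ge1$ be the largest power of two with $1024mR\le\delta H$, and let $\ell:=16R$. Then
\begin{equation}\label{eq:ell}
64m\ell\le\delta H<128m\ell.
\end{equation}
We produce proposals during iterations $(m\ell,20m\ell]$ and audit them during $(20m\ell,H]$.

Teams cannot be fixed in advance, because the speeds of the workers are unknown and may change. Moreover, most \emph{workers} may be Byzantine, provided they are slow. Algorithm~\ref{alg:propose} therefore makes a worker pay for each place in a team with $\ell$ earlier arrivals. This turns a bound on Byzantine updates into a bound on the number of teams that the adversary can enter.

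\begin{algorithm}[ht]
\caption{\textsc{Propose}, run during iterations $(m\ell,20m\ell]$}\label{alg:propose}
\begin{algorithmic}[1]
\State \textbf{Input:} a list of lengths whose sum is at most $2R$.
\State At its $\ell$-th, $2\ell$-th, $3\ell$-th, \dots\ arrival in this window, a worker opens a \emph{shift}. The shift consists of the job issued at that arrival and the worker's next $\ell-1$ jobs.
\State In order of opening, every $h$ consecutive shifts form a \emph{team}.
\State From the opening of its first shift, each team runs Eq.~\eqref{eq:unix} once for each listed length, one run after another. The server keeps the team's state.
\State Every job of the team is the point of its current oracle call. The call is answered by the average of the first $h$ replies to jobs issued for that call. Later replies to it are discarded.
\State \textbf{Output:} the \emph{eligible} teams, namely those that have $h$ shifts and finish all their runs within the window, with their proposals.
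\end{algorithmic}
\end{algorithm}

A team is \emph{clean} if all its shifts belong to honest workers.
\begin{lemma}\label{lem:teams}
The set of eligible teams is nonempty and depends only on the schedule. At least a quarter of its members are clean. Each length-$n$ proposal of a clean eligible team satisfies $\E\Gamma(P)\le24\psi(n)$.
\end{lemma}

\subsection{Weighted Median Audit}
The certificate is a scalar, so a one-dimensional median is the only robust aggregator we need. A \emph{weighted median} of finitely many numbers is a value $y$ such that the numbers $\ge y$ carry at least half the total weight, and so do the numbers $\le y$.

\begin{algorithm}[ht]
\caption{\textsc{Audit}, run during iterations $(20m\ell,H]$}\label{alg:audit}
\begin{algorithmic}[1]
\State \textbf{Input:} proposals $P_j$ of lengths $n_j$, and budgets $k_j$ that are positive multiples of $n_j$, with $\sum_jk_j\le\ell$.
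\State List each query point of $P_j$ exactly $k_j/n_j$ times. Pad the list with $\bx_0$ to length $\ell$.
\State From its first arrival in this window, issue each worker the entries of the list cyclically. A fully answered traversal is a \emph{pass}. Discard incomplete traversals.
\State Split the passes into \emph{pools}. If $\lambda>1/8$, a pool consists of all passes of one worker. Otherwise, cut the passes, in order of completion, into groups of $\lceil h/4\rceil$; the last may be smaller. The \emph{weight} of a pool is its number of passes.
\State For each pool and each $j$, compute $\Gamma(P_j;\bar\bg)$, where $\bar\bg_r$ averages the pool's replies to the entries listed for the $r$-th query point of $P_j$.
\State \textbf{Output:} for each $j$, a weighted median $\hG(P_j)$ of these values.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:audit}
Conditionally on everything that precedes the audit, for every $j$ and $\epsilon>0$,
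\[
\Pr\left(|\hG(P_j)-\Gamma(P_j)|>\epsilon\right)\le\frac{480\,\sigma^2D^2}{h\,k_j\,\epsilon^2}.
\]
\end{lemma}
The weights matter most when $\lambda$ is near $1/2$. An honest pool of weight $\omega$ errs with probability proportional to at most $1/\omega$. The bound on its expected erring weight is therefore independent of $\omega$, and only the number of pools has to be compared with the honest surplus.

\section{Asynchronous Robust Training}
\subsection{Propose-and-Audit}
A randomly drawn team is clean only with constant probability. Auditing $\log R$ proposals of equal length would make failure rare, but would also cost logarithmic factors. Algorithm~\ref{alg:main} instead audits a ladder of proposals with geometrically decreasing lengths. The short proposals are less accurate, but they are needed only when all the longer ones are corrupted.

The ladder ends with a \emph{fallback}. Let $\bar\bg$ be the average of the first $h$ replies, all of which answer the job $\bx_0$. Choose $\bw^\circ\in\arg\min_{\bw\in\K}\langle\bar\bg,\bw\rangle$, and let $P^\circ:=(\bw^\circ)$. These $h$ replies are honest, by Eq.~\eqref{eq:byz} and $\lambda h<1$. Since $\langle\bar\bg,\bw^\circ-\bu\rangle\le0$ for all $\bu\in\K$,
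\begin{equation}\label{eq:fallback}
\E\Gamma(P^\circ)\le D\,\E\|\nabla f(\bw^\circ)-\bar\bg\|\le LD^2+\sigma D/\sqrt h=\psi(1).
\end{equation}

\begin{algorithm}[ht]
\caption{Propose-and-Audit}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $T,m,\lambda,D,\sigma$.
\State Compute $P^\circ$. If $\delta T<1024m$, output $\bw^\circ$ and stop.
\State Set $H=T$, $R=R(T)$, $Q=\log_2R$, and $\rho=22\sigma D/\sqrt{hR}$.
\State Run \textsc{Propose} with the lengths $R/2^q$, $q=0,\dots,Q$.
\For{$q=0,\dots,Q$}
\State Draw $8$ eligible teams, independently and uniformly. Their proposals of length $R/2^q$ are the \emph{candidates of level $q$}.
\EndFor
\State Add $P^\circ$ as a candidate of level $Q$.
\State Run \textsc{Audit} on all candidates, each with a budget equal to its length.
\State \textbf{Output:} $\bx(\hat P)$, where $\hat P$ minimizes $\hG(P)+4^{q(P)}\rho$ and $q(P)$ is the level of $P$.
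\end{algorithmic}
\end{algorithm}

The lengths sum to $2R-1$, and the budgets sum to $8(2R-1)+1\le\ell$. Both subroutines therefore receive valid inputs.

\begin{theorem}[Propose-and-Audit Guarantees]\label{thm:main}
Assume Eqs.~\eqref{eq:diam}--\eqref{eq:byz}. For every schedule and every behavior of the Byzantine workers, the output of Algorithm~\ref{alg:main} satisfies
\[
\E[f(\hat\bx)-f(\bx^*)]\le C\left(\frac{LD^2m^2}{N^2}+\sigma D\sqrt{\frac{1+\lambda m}{N}}\right),
\]
where $N=\max\{m,(1-2\lambda)T\}$ and $C$ is a universal constant.
\end{theorem}
\begin{proof}[Proof Sketch]
The full proof is in Appendix~\ref{app:main}. It compares three geometric sequences.
\begin{enumerate}
\item The audit error at level $q$ has scale $2^{q/2}\rho$, while the penalty is $4^q\rho$. The total expected excess of errors over penalties is $O(\rho)$.
\item A clean candidate of level $q$ has expected certificate plus penalty $O(4^q\psi(R))$.
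\item With probability at least $1-8^{-q}$, some level below $q$ contains a clean candidate.
\end{enumerate}
The loss is thus $O(\sum_q8^{-q}4^q\psi(R))=O(\psi(R))$, and $R=\Theta(N/m)$.
\end{proof}

\begin{remark}[Comparison with Eq.~\eqref{eq:old}]
\citet{weight} measure a worker's delay from its second most recent update. Among any $m$ consecutive iterations some worker arrives at most once, so $\mu_{\max}=\Omega(m)$. Our first term replaces their factor $\mu_{\max}/(\delta T)$ by $\min\{1,m/(\delta T)\}^2$. Our second term drops $K\sigma_LD$, and for $\lambda\ge1/4$ it is smaller by a further factor of order $\sqrt\delta$. Each iteration uses one gradient evaluation, where $\mu^2$-SGD uses two.
\end{remark}

\begin{remark}[Weaker Limits on the Adversary]\label{rem:weaker}
The proof uses Eq.~\eqref{eq:byz} only at $t\in\{h,20m\ell,T\}$. If it is dropped at $t=h$, the bound gains only the term $O(G^*Dm^3/N^3)$, where $G^*=\|\nabla f(\bx^*)\|$ (Appendix~\ref{app:main}). With this extra term the theorem covers two more cases. The first is Round Robin with any $\lambda m$ Byzantine workers and $T$ divisible by $m$. The second is an adversary limited only by the total $T_\B\le\lambda T$, with $\lambda\le1/52$. Here we run the algorithm with $13\lambda$ in place of $\lambda$, which is valid because Eq.~\eqref{eq:ell} then gives $20m\ell>T/13$.
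\end{remark}

\begin{remark}[Memory and Constants]
Storing the proposals takes $O(dN)$ memory, compared with $O(dm)$ in \citet{weight}. Our constants are large and have not been optimized. We make no claim about empirical performance.
\end{remark}

\subsection{A Matching Lower Bound}
\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $T\ge m\ge3$, $\lambda\in[0,1/2)$ and $L,\sigma,D>0$. There exist a schedule and a Euclidean ball $\K$ of diameter $D$ such that every randomized algorithm has
\[
\E[f(\hat\bx)-f(\bx^*)]\ge c\left(\frac{LD^2m^2}{N^2}+\sigma D\sqrt{\frac{1+\lambda m}{N}}\right)
\]
on some instance satisfying Eqs.~\eqref{eq:diam}--\eqref{eq:byz}. This holds even if the algorithm knows the schedule and all parameters, and every sample loss is convex and $L$-smooth.
\end{theorem}
\begin{proof}[Proof Sketch]
The full proof is in Appendix~\ref{app:lower}. For $O(N)$ iterations, $m-2$ workers arrive in Round Robin. This gives $O(N/m)$ rounds of adaptivity and $O(N/m)$ samples per worker, which is too little to distinguish two suitably chosen objectives. The other two workers then alternate until time $T$, each answering according to one of the objectives. Eq.~\eqref{eq:byz} allows either of them to be Byzantine, so their replies do not reveal which objective is the true one. The objectives are built so that no point is good for both.
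\end{proof}

\subsection{Training without Knowing $L$ or $\sigma$}
Algorithm~\ref{alg:main} does not use $L$, but its penalties use $\sigma$. The method of \citet{weight} has the opposite requirements. We can dispense with both by replacing the ladder with an incumbent, computed recursively during the first $m\ell$ iterations. Let $\kappa$ be the smallest power of two with
\begin{equation}\label{eq:kappa}
(3/4)^\kappa\le\tfrac12(\delta/128)^2,
\end{equation}
so that $\kappa=O(\log(2/\delta))$.

\begin{algorithm}[ht]
\caption{\textsc{Recursive}$(H)$, run during iterations $1,\dots,H$}\label{alg:free}
\begin{algorithmic}[1]
\State If $\delta H<1024\kappa m$, return $P^\circ$.
\State Set $R=R(H)$, $\ell=16R$, and $n=R/\kappa$.
\State Compute the \emph{incumbent} \textsc{Recursive}$(m\ell)$.
\State Run \textsc{Propose} with the single length $n$. Draw $\kappa$ eligible teams, independently and uniformly.
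\State Run \textsc{Audit} on their proposals and the incumbent, each with budget $n$.
\State Return the audited proposal with the smallest $\hG$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
Under the assumptions of Theorem~\ref{thm:main}, the output $\hat\bx$ of the proposal \textsc{Recursive}$(T)$ satisfies
\[
\E[f(\hat\bx)-f(\bx^*)]\le O\left(LD^2\min\left\{1,\frac{\kappa m}{N}\right\}^2+\kappa\,\sigma D\sqrt{\frac{1+\lambda m}{N}}\right),
\]
with a universal constant.
\end{theorem}
The proof is in Appendix~\ref{app:free}. For $\lambda$ bounded away from $1/2$ we have $\kappa=O(1)$, and the bound matches Theorem~\ref{thm:lower}.

\section*{Conclusions and Future Work}
Asynchronous Byzantine training on smooth convex objectives has minimax rate $LD^2m^2/N^2+\sigma D\sqrt{(1+\lambda m)/N}$. Attaining it requires no control of the delays and no robust aggregation of vectors. Several questions remain open. We do not know whether the factors $\kappa$ in Theorem~\ref{thm:free} are necessary, or whether one can adapt to an unknown $\lambda$ at no cost. Our rate is tight on the worst schedule, and a characterization for each individual schedule would be finer. Finally, when only the total number of Byzantine updates is limited, Remark~\ref{rem:weaker} covers small $\lambda$ but leaves the rate near $1/2$ undetermined.

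\appendix
\section{Certification Analysis}\label{app:cert}
We use the elementary bounds
\begin{equation}\label{eq:alpha}
\alpha_r^2\le2\alpha_{1:r},\qquad\sum_{r\le n}\alpha_r^2\le n\,\alpha_{1:n}\le\frac2n\,\alpha_{1:n}^2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cert}}
\begin{proof}
(i) By convexity and the identity $\alpha_{1:r}\bx_r=\alpha_{1:r-1}\bx_{r-1}+\alpha_r\bw_r$,
\begin{align*}
\alpha_{1:r}f(\bx_r)-\alpha_{1:r-1}f(\bx_{r-1})-\alpha_rf(\bx^*)
&\le\langle\nabla f(\bx_r),\alpha_{1:r-1}(\bx_r-\bx_{r-1})+\alpha_r(\bx_r-\bx^*)\rangle\\
&=\alpha_r\langle\nabla f(\bx_r),\bw_r-\bx^*\rangle.
\end{align*}
Sum over $r$ and divide by $\alpha_{1:n}$.

(ii) Writing $\bw_r-\bu=(\bw_r-\bx_0)+(\bx_0-\bu)$ gives
\[
\alpha_{1:n}|\Gamma(P;\bg)-\Gamma(P)|\le\Big|\sum_r\alpha_r\langle\xi_r,\bw_r-\bx_0\rangle\Big|+D\Big\|\sum_r\alpha_r\xi_r\Big\|.
\]
Martingale differences are orthogonal, so each term on the right has second moment at most $D^2\varsigma^2\sum_r\alpha_r^2$. Their sum has second moment at most four times this, and Eq.~\eqref{eq:alpha} completes the proof.
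\end{proof}

\subsection{Proof of Lemma~\ref{lem:unix}}
The argument follows \citet{unixgrad}. We include it because we use a scale-free step size and need to bound the certificate, which is larger than the excess loss.
\begin{proof}
For $\gamma\ge0$, $\bw=\prox(\by,\bg,\gamma)$ and $\bu\in\K$, first-order optimality gives
\begin{equation}\label{eq:three}
\langle\bg,\bw-\bu\rangle\le\frac\gamma2\left(\|\bu-\by\|^2-\|\bu-\bw\|^2-\|\bw-\by\|^2\right).
\end{equation}
Let $\Delta_r:=\alpha_r\|\bg_r-\tilde\bg_r\|$, $a_r:=\|\bw_r-\by_{r-1}\|$ and $b_r:=\|\bw_r-\by_r\|$. Decompose
\[
\langle\bg_r,\bw_r-\bu\rangle=\langle\bg_r-\tilde\bg_r,\bw_r-\by_r\rangle+\langle\tilde\bg_r,\bw_r-\by_r\rangle+\langle\bg_r,\by_r-\bu\rangle.
\]
Applying Eq.~\eqref{eq:three} to the last two terms,
\[
\alpha_r\langle\bg_r,\bw_r-\bu\rangle\le\Delta_rb_r-\frac{\gamma_r}2(a_r^2+b_r^2)+\frac{\gamma_r}2\left(\|\bu-\by_{r-1}\|^2-\|\bu-\by_r\|^2\right).
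\]
We sum over $r$ and use three estimates.
\begin{itemize}
\item Since $\gamma_r$ is nondecreasing, the last terms sum to at most $\gamma_nD^2/2\le DS_n/2$.
\item Replacing $\gamma_r$ by $\gamma_{r+1}=S_r/D$ in the middle terms costs at most $\sum_r(\gamma_{r+1}-\gamma_r)D^2=DS_n$.
\item If $S_r>0$, then $\Delta_rb_r-\frac{S_r}{2D}b_r^2\le\frac{D\Delta_r^2}{2S_r}\le D(S_r-S_{r-1})$. If $S_r=0$, the left side is zero. These terms sum to at most $DS_n$.
\end{itemize}
The estimates are uniform in $\bu$, so
\begin{equation}\label{eq:regret}
\alpha_{1:n}\Gamma(P;\bg)\le\frac52DS_n-\frac1{2D}\sum_rS_ra_r^2.
\end{equation}

Let $\xi_r$ and $\tilde\xi_r$ be the oracle errors at $\bx_r$ and $\tilde\bx_r$. Set $\nu_r:=\alpha_r\|\xi_r-\tilde\xi_r\|$ and $V:=(\sum_r\nu_r^2)^{1/2}$. Since $\|\bx_r-\tilde\bx_r\|=\alpha_ra_r/\alpha_{1:r}$, Eqs.~\eqref{eq:smooth} and \eqref{eq:alpha} give $\Delta_r\le2La_r+\nu_r$.

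Let $r_0\in\{0,\dots,n\}$ be the last index with $S_{r_0}\le2LD$, and put $X:=(\sum_{r>r_0}a_r^2)^{1/2}$. The triangle inequality in $\real^n$ gives $S_n\le2LD+2LX+V$. Substituting into Eq.~\eqref{eq:regret},
\[
\alpha_{1:n}\Gamma(P;\bg)\le5LD^2+5LDX-LX^2+\tfrac52DV\le12LD^2+\tfrac52DV.
\]
The errors $\xi_r$ and $\tilde\xi_r$ are uncorrelated, so $\E\nu_r^2\le2\alpha_r^2\varsigma^2$. By Eq.~\eqref{eq:alpha}, $\E V\le2\varsigma\alpha_{1:n}/\sqrt n$. Hence
\[
\E\Gamma(P;\bg)\le24LD^2/n^2+5D\varsigma/\sqrt n.
\]
Finally, $\bw_r$ is determined before $\bg_r$ is drawn. Lemma~\ref{lem:cert}(ii) therefore gives $\E|\Gamma(P;\bg)-\Gamma(P)|\le3D\varsigma/\sqrt n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:teams}}
\begin{proof}
Shifts, teams, and the acceptance of replies are defined by counting arrivals. They depend only on the schedule, and so does eligibility. In a clean team, each call is thus answered by the average of $h$ predetermined replies, whose samples are drawn after the point of the call is fixed. Lemma~\ref{lem:unix} applies with $\varsigma^2=\sigma^2/h$ and gives $\E\Gamma(P)\le24\psi(n)$. It remains to count the teams.

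\textbf{Counting shifts.} A worker with $s_i$ arrivals in the window opens $\lfloor s_i/\ell\rfloor$ shifts, and $\sum_is_i=19m\ell$. The total number of shifts therefore lies in $[18m,19m]$. Call a team \emph{full} if it has $h$ shifts. There are at most $19m/h$ full teams, and at least $18m/h-1\ge17m/h$.

By Eq.~\eqref{eq:byz} at $t=20m\ell$, Byzantine workers open at most $20\lambda m\le10m/h$ shifts. So at most $10m/h$ teams are not clean.

A shift is completely answered at the arrival that opens the same worker's next shift. Hence at most $m$ shifts are incomplete when the window ends. At most $2m/h$ full teams can then have fewer than $h/2$ complete shifts.

\textbf{A full team with at least $h/2$ complete shifts is eligible.} Such a team receives at least $h\ell/2$ replies. It needs at most $4R=\ell/4$ oracle calls. Each of its shifts has at most one pending job at any time. An answered call therefore accounts for at most $2h$ replies: $h$ accepted ones, and at most $h$ that were pending when it was answered. The current unanswered call accounts for fewer than $h$. A team that has not finished has thus received fewer than $2h\cdot\ell/4=h\ell/2$ replies, which proves the claim.

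At least $(17-10-2)m/h=5m/h$ teams are therefore clean and eligible, out of at most $19m/h$ eligible teams.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:audit}}
\begin{proof}
The passes and pools depend only on the schedule. Call a pool \emph{clean} if all its passes are honest. Let $U$ be the total weight, $U'$ the weight of the pools that are not clean, and $A$ the number of pools. Put $W:=U-2U'$. We first show that
\begin{equation}\label{eq:margin}
W>0\qquad\text{and}\qquad A/W\le30/h.
\end{equation}
Let $M:=H/\ell$. By Eq.~\eqref{eq:ell}, $M\ge\delta M\ge64m$. A worker with $s_i$ arrivals in the audit window completes $\lfloor(s_i-1)_+/\ell\rfloor\in[s_i/\ell-1,s_i/\ell]$ passes. Since $\sum_is_i=H-20m\ell$, we have $M-21m\le U\le M$. By Eq.~\eqref{eq:byz} at $t=H$, at most $\lambda M$ passes are Byzantine.

If $\lambda>1/8$, then $h\le3$, $A\le m$ and $U'\le\lambda M$. Hence $W\ge\delta M-21m\ge43m$, and Eq.~\eqref{eq:margin} follows.

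If $\lambda\le1/8$, then $U'\le\lceil h/4\rceil\lambda M\le(\lambda h/4+\lambda)M\le M/4$. Hence $W\ge M/2-21m\ge M/6$. Also $A\le4M/h+1\le5M/h$, and Eq.~\eqref{eq:margin} follows again.

Now condition on everything that precedes the audit. This fixes $P_j$, and the honest audit samples remain i.i.d. Say that a pool \emph{errs} if its value differs from $\Gamma(P_j)$ by more than $\epsilon$. In a clean pool of weight $\omega$, the vectors $\bar\bg_r$ are independent and unbiased, with variance at most $\sigma^2n_j/(\omega k_j)$. By Lemma~\ref{lem:cert}(ii), the pool errs with probability at most $8\sigma^2D^2/(\omega k_j\epsilon^2)$. The total weight $Y$ of the clean pools that err therefore satisfies
\[
\E Y\le\frac{8A\sigma^2D^2}{k_j\epsilon^2}.
\]
If $|\hG(P_j)-\Gamma(P_j)|>\epsilon$, then all pools on one side of the median err. They carry weight at least $U/2$, so $Y\ge U/2-U'=W/2$. Markov's inequality and Eq.~\eqref{eq:margin} bound the probability of this event by
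\[
\frac{16A\sigma^2D^2}{Wk_j\epsilon^2}\le\frac{480\sigma^2D^2}{hk_j\epsilon^2}.\qedhere
\]
\end{proof}

\section{Asynchronous Robust Convex Analysis}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
By Lemma~\ref{lem:cert}(i) and Eq.~\eqref{eq:h}, it suffices to show that the returned proposal has expected certificate $O(\psi(N/m))$. If $\delta T<1024m$, then $N/m<1024$ and this follows from Eq.~\eqref{eq:fallback}. Otherwise $N=\delta T$ and $R>N/(2048m)$, so it suffices to prove $\E\Gamma(\hat P)=O(\psi(R))$.

\textbf{Audit errors.} Define
\[
Z:=\max_P\left(|\hG(P)-\Gamma(P)|-4^{q(P)}\rho\right)_+,
\]
where $P$ ranges over the candidates. A candidate of level $q$ has budget $R/2^q$. By Lemma~\ref{lem:audit}, its audit error exceeds $\epsilon$ with probability at most $2^q\rho^2/\epsilon^2$. Each level has at most $9$ candidates, so
\[
\E Z\le9\sum_{q=0}^Q\int_{4^q\rho}^\infty\frac{2^q\rho^2}{\epsilon^2}\,d\epsilon=9\rho\sum_{q=0}^Q2^{-q}\le18\rho.
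\]
For every candidate $P$, the selection rule gives
\begin{equation}\label{eq:select}
\Gamma(\hat P)\le\hG(\hat P)+4^{q(\hat P)}\rho+Z\le\hG(P)+4^{q(P)}\rho+Z\le\Gamma(P)+2\cdot4^{q(P)}\rho+2Z.
\end{equation}

\textbf{The first clean candidate.} Call a candidate \emph{clean} if it comes from a clean team or is the fallback. Let $q^*\le Q$ be the lowest level with a clean candidate, and let $P^*$ be the first clean candidate of that level. By Lemma~\ref{lem:teams},
\[
\Pr(q^*\ge q)\le(3/4)^{8q}\le8^{-q},\qquad\text{so}\qquad\E\,4^{q^*}\le\sum_{q\ge0}2^{-q}=2.
\]
The identity of $P^*$ is determined by the draws of teams. These use fresh coins and a deterministic set of eligible teams, so they are independent of the samples behind the clean proposals. Lemma~\ref{lem:teams} and Eq.~\eqref{eq:fallback} thus give
\[
\E[\Gamma(P^*)\mid\text{draws}]\le24\,\psi(R/2^{q^*})\le24\cdot4^{q^*}\psi(R).
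\]
Taking $P=P^*$ in Eq.~\eqref{eq:select} and using $\rho\le22\psi(R)$, we conclude that
\[
\E\Gamma(\hat P)\le48\psi(R)+4\rho+36\rho\le928\,\psi(R).\qedhere
\]
\end{proof}

\textbf{The claim in Remark~\ref{rem:weaker}.} Eq.~\eqref{eq:byz} at $t=h$ is used only in Eq.~\eqref{eq:fallback}. Without it, we no longer count the fallback as clean. With probability at most $8^{-(Q+1)}\le R^{-3}$ there is then no clean candidate. On that event we use $\Gamma(\hat P)\le D\max_{\bx\in\K}\|\nabla f(\bx)\|\le G^*D+LD^2$. On its complement the argument above is unchanged. The same deterministic bound covers the case $\delta T<1024m$.

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}
\begin{proof}
We first check that the algorithm is well defined. Outside the base case $R\ge\kappa$, so $n\ge1$ is a power of two. By Eq.~\eqref{eq:ell}, the recursive horizon $H':=m\ell$ satisfies
\begin{equation}\label{eq:shrink}
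\delta H/128<H'\le H/64.
\end{equation}
The recursion therefore terminates, and the recursive call ends before the proposal window begins. Since $R(\cdot)$ is nondecreasing, induction shows that the incumbent's length is a power of two not exceeding $n$, and hence divides $n$. The budgets sum to $(\kappa+1)n\le2R\le\ell$.

Let $\mathcal E(H)$ be the expected certificate of \textsc{Recursive}$(H)$, and define
\[
x_H:=\frac{\delta H}{2048\kappa m},\qquad\psi_\kappa(x):=\frac{LD^2}{x^2}+\frac{\sqrt\kappa\,\sigma D}{\sqrt{hx}}.
\]
We prove by induction that $\mathcal E(H)\le296\,\psi_\kappa(x_H)$. In the base case $x_H<1$, and Eq.~\eqref{eq:fallback} gives $\mathcal E(H)\le\psi(1)\le\psi_\kappa(x_H)$.

Otherwise $n>x_H$. Let $Z$ be the largest audit error among the $\kappa+1$ audited proposals. Lemma~\ref{lem:audit} and a union bound give $\Pr(Z>\epsilon)\le b^2/\epsilon^2$, where $b^2:=960\kappa\sigma^2D^2/(hn)$. Integrating, $\E Z\le2b\le62\psi_\kappa(n)$.

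The returned certificate exceeds that of any audited proposal by at most $2Z$. We compare with the first clean drawn team if there is one, and with the incumbent otherwise. The second case has probability at most $(3/4)^\kappa$. The draws are independent of the incumbent and of the clean proposals, so
\[
\mathcal E(H)\le24\psi(n)+(3/4)^\kappa\mathcal E(H')+2\E Z\le148\,\psi_\kappa(x_H)+(3/4)^\kappa\mathcal E(H').
\]
By Eq.~\eqref{eq:shrink}, $\psi_\kappa(x_{H'})\le(128/\delta)^2\psi_\kappa(x_H)$. The induction hypothesis and Eq.~\eqref{eq:kappa} then bound the last term by $148\,\psi_\kappa(x_H)$. This completes the induction.

If $\delta T\ge1024\kappa m$, then $N=\delta T$, and the theorem follows from $\mathcal E(T)\le296\psi_\kappa(x_T)$ and Eq.~\eqref{eq:h}. Otherwise $N<1024\kappa m$, and it follows from $\mathcal E(T)\le\psi(1)$.
\end{proof}

\section{Lower Bound Analysis}\label{app:lower}
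We prove Theorem~\ref{thm:lower} by establishing each term separately, on the same schedule and the same ball. This suffices because the larger term is at least half the sum. The ball is centered at the origin, and its dimension is chosen in Section~\ref{app:opt}.

\subsection{The Schedule}
Let $m':=m-2\ge m/3$ and $T_0:=\min\{T,\lfloor3N\rfloor\}$. During the first $T_0$ iterations, the \emph{early} workers $1,\dots,m'$ arrive cyclically in this order. After that, the \emph{late} workers $m-1$ and $m$ alternate. Since $N\ge m$, the number of early cycles $n:=\lceil T_0/m'\rceil$ satisfies
\begin{equation}\label{eq:cycles}
n\le10N/m,\qquad m'n\le4N.
\end{equation}
Call a set $\B_0\subseteq[m']$ \emph{sparse} if $|\B_0\cap[j]|\le\lambda j/2$ for all $j\le m'$. The empty set is sparse.

\begin{lemma}\label{lem:sched}
If $\B$ consists of a sparse set and one late worker, then Eq.~\eqref{eq:byz} holds.
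\end{lemma}
\begin{proof}
For $t\le T_0$, applying sparsity to each complete or partial cycle gives $t_\B\le\lambda t/2$. If $T_0<t\le T$, then $T_0=\lfloor3N\rfloor\ge2N+2\ge2\delta T+2$, because $N\ge3$. Therefore
\[
t_\B\le\frac{T_0}4+\frac{t-T_0+1}2=\frac t2-\frac{T_0-2}4\le\frac t2-\frac{\delta t}2=\lambda t.\qedhere
\]
\end{proof}

\subsection{The Optimization Term}\label{app:opt}
The gradients in this part are noiseless. We work on the unit ball and rescale at the end.

\textbf{Two incompatible objectives.} Let $J:=n+1$, $a:=J^{-1/2}$ and $\beta:=a/(2J)$. Choose an integer $b$ with $2T_0J\exp(-b\beta^2/8)\le1/2$, and set $d:=Jb$. Split the coordinates into $J$ blocks of size $b$. Let $\bv_j$ be supported on block $j$, with independent uniform entries in $\{\pm b^{-1/2}\}$. The vectors $\bv_1,\dots,\bv_J$ are independent and orthonormal. Define
\[
\phi(s):=\tfrac12(|s|-\beta)_+^2,\qquad F(\bx):=\sum_{j=1}^J\phi(u_j-u_{j-1}),\qquad u_0:=a,\quad u_j:=\langle\bv_j,\bx\rangle.
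\]
Let $\bar F$ be the same function with $\bv_J$ replaced by $-\bv_J$. Both functions are convex and $4$-smooth, since $\phi$ is convex and $1$-smooth and the difference operator has norm at most $2$. Both have minimum $0$ on the unit ball; for $F$ it is attained at $a\sum_j\bv_j$.

If $\langle\bv_J,\bx\rangle\le0$, then $\sum_j(|u_j-u_{j-1}|-\beta)_+\ge a-J\beta=a/2$. Cauchy--Schwarz then gives $F(\bx)\ge a^2/(8J)$. If $\langle\bv_J,\bx\rangle\ge0$, the same bound holds for $\bar F$. Hence
\begin{equation}\label{eq:incompatible}
F(\bx)+\bar F(\bx)\ge\frac1{8J^2}\qquad\text{for all }\bx.
\end{equation}

\textbf{Two worlds.} In both worlds the early workers are honest, worker $m-1$ answers with $\nabla F$, and worker $m$ answers with $\nabla\bar F$. In the first world the objective is $F$ and $\B=\{m\}$. In the second it is $\bar F$ and $\B=\{m-1\}$. Both are admissible by Lemma~\ref{lem:sched}. We run the algorithm with the same coins in both.

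\textbf{The worlds often coincide.} For $r\le n$, let $F_r:=\sum_{j\le r}\phi(u_j-u_{j-1})$, which depends only on $\bv_1,\dots,\bv_r$. Since $\phi'$ vanishes on $[-\beta,\beta]$,
\begin{equation}\label{eq:chain}
|\langle\bv_j,\bx\rangle|\le\beta/2\ \text{ for all }j\ge r\quad\Longrightarrow\quad\nabla F(\bx)=\nabla\bar F(\bx)=\nabla F_r(\bx).
\end{equation}
Consider a surrogate run of the first $T_0$ iterations, with the same coins, in which the replies of cycle $r$ are computed from $F_r$. A job $\bx$ answered in cycle $r$ was issued in cycle $r-1$, or at time $0$ if $r=1$. In the surrogate run it is thus a function of the coins and of $\bv_1,\dots,\bv_{r-1}$. For each $j\ge r$, Hoeffding's inequality and $\|\bx\|\le1$ give
\[
\Pr\left(|\langle\bv_j,\bx\rangle|>\beta/2\right)\le2\exp(-b\beta^2/8).
\]
By a union bound, with probability at least $1/2$ all $T_0$ jobs satisfy the premise of Eq.~\eqref{eq:chain} for their cycle. On this event, induction on $t$ shows that both worlds agree with the surrogate run up to time $T_0$. Afterwards each late worker follows the same rule in both worlds, so the two outputs are equal.

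By Eq.~\eqref{eq:incompatible}, the two expected excess losses sum to at least $1/(16J^2)$. For some fixed choice of the $\bv_j$, one world therefore has expected excess loss at least $1/(32J^2)$. The map $F\mapsto\frac{LD^2}{16}F(2\,\cdot/D)$ produces $L$-smooth objectives on the ball of diameter $D$. Since $J\le11N/m$ by Eq.~\eqref{eq:cycles}, the excess loss is at least
\[
\frac{LD^2}{512J^2}=\Omega\left(\frac{LD^2m^2}{N^2}\right).
\]

\subsection{The Statistical Term}
Fix a unit vector $\mathbf e$ and let $f(\bx;z):=z\langle\mathbf e,\bx\rangle$ for a scalar sample $z$. For $p\in(0,1]$, let $\D_\pm$ put mass $p$ on $\pm\sigma/\sqrt p$ and the remaining mass on $0$. Both laws have variance at most $\sigma^2$. The objectives are $f_\pm(\bx)=\pm\sigma\sqrt p\,\langle\mathbf e,\bx\rangle$, and at every $\bx\in\K$ their two excess losses sum to $\sigma D\sqrt p$.

In world $\pm$ the data distribution is $\D_\pm$. In both worlds, worker $m-1$ reports i.i.d.\ samples from $\D_+$ and worker $m$ reports i.i.d.\ samples from $\D_-$. The late worker with the wrong sign is Byzantine. The late replies thus have the same law in both worlds, and they are independent of the early replies.

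No reply below depends on the query point. We may therefore give the algorithm $n$ replies from each early worker in advance. If the laws of these early replies in the two worlds are within total variation distance $1/4$, the outputs can be coupled to agree with probability at least $3/4$. In one of the worlds we then have
\begin{equation}\label{eq:lecam}
\mathrm{ExcessLoss}\ge\tfrac38\,\sigma D\sqrt p.
\end{equation}
We arrange this for two values of $p$.

\textbf{Sampling error.} Take $p=1/(16N)$ and let all early workers be honest. By Eq.~\eqref{eq:cycles}, in each world all early replies vanish with probability at least $3/4$. So Eq.~\eqref{eq:lecam} holds.

\textbf{Byzantine error.} Suppose $\lambda>0$, and take $p=\lambda/(16n)\ge\lambda m/(160N)$. Let $\pi:=1-(1-p)^n\le\lambda/16$. Write
\[
\D_\pm^{\otimes n}=(1-\pi)\,\mathcal Z+\pi\,\mathcal S_\pm,
\]
where $\mathcal Z$ is the point mass at the zero sequence and $\mathcal S_\pm$ is the law conditioned on the sequence being nonzero.

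Mark each early worker independently with probability $\pi/(1+\pi)$. Consider first an ideal experiment in world $\pm$, in which unmarked workers are honest and each marked worker reports an independent sequence from $\mathcal S_\mp$. The early workers' sequences are then independent with law
\[
\frac{(1-\pi)\mathcal Z+\pi\mathcal S_++\pi\mathcal S_-}{1+\pi},
\]
which is the same in both worlds.

The fraction of marked workers in $[j]$ is an average of i.i.d.\ indicators. It is therefore a nonnegative reverse martingale in $j$, with mean at most $\lambda/16$. By Doob's maximal inequality, it exceeds $\lambda/2$ for some $j\le m'$ with probability at most $1/8$. So the marked set is sparse with probability at least $7/8$.

The real adversary follows the ideal experiment when the marked set is sparse, and corrupts no early worker otherwise. By Lemma~\ref{lem:sched}, Eq.~\eqref{eq:byz} always holds. In each world the early replies are within total variation distance $1/8$ of the common ideal law, so Eq.~\eqref{eq:lecam} holds. The Byzantine set is independent of the honest samples and of the algorithm's coins. Some fixed realization of it therefore gives at least the same expected loss.

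Taking the larger of the two values of $p$ yields excess loss $\Omega\big(\sigma D\sqrt{(1+\lambda m)/N}\big)$. Together with Section~\ref{app:opt}, this proves Theorem~\ref{thm:lower}.\qed

\end{document}
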